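# CoSybil: Near-Optimal Sybil-Resistance for Users Who Share Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

*The DSybil defense of Yu et al. protects one user of a recommendation system at a time. It is effective when a few honest voters cover many objects and good objects are plentiful. This paper asks what users can achieve without either condition if they share their feedback, even though the attacker can submit feedback too.*

*Consider $n$ honest identities with a common taste and at most $M$ sybil identities in total. Every menu shown to an honest user has at most $K\le M$ objects, at most $s$ of them good. It carries at least one honest vote, and honest votes are always correct. We prove that the optimal expected number of bad recommendations, summed over all honest users and all time, is $\min\{nK,\ M\sqrt{sK}\}$ up to a factor $(n+M)^{o(1)}$. The upper bound uses exponential time, and the lower bound uses Ruzsa–Szemerédi graphs. Both allow identities to be corrupted between rounds. For $s=1$ we also give a linear-time algorithm with expected total loss $O(D(K\log(n+M)+M))$, provided that $D$ permanently honest voters cover the honest users' menus.*

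## 1. Introduction

In a recommendation system, only a small fraction of the honest users vote on any one object. An attacker with many fake identities (*sybil identities* [7]) can therefore out-vote them easily. A defense has to learn from experience whose votes to believe, and users pay for this experience by consuming bad objects. The number of bad objects consumed is the *loss*.

**Single-user defenses and their limits.** DSybil [19] bounds the loss of one user by $O(D\log M/(pf))$ against $M$ sybil identities. Here a fraction $p$ of each menu is good, and the *dimension* $D$ is the number of honest voters needed to cover a fraction $f$ of the good objects. Yu et al. show that a user acting alone essentially cannot avoid the factors $D$ and $1/p$.

Both factors can be large. The dimension is large when there are no heavy voters. Moreover, an attacker who can create identities can usually submit objects. If every sybil identity promotes its own fake version of a file, a user may try $\Omega(M)$ versions before finding the real one. The same identities can then attack the next user, for a total loss of $\Omega(nM)$ among $n$ users.

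**Our goal and approach.** Users who trusted one another would expose each sybil identity once and incur loss at most $M$ in total. But sybil identities can pose as users and file false reports. We study the following question:

*How much of the benefit of shared feedback survives a sybil attack, when neither the dimension nor the fraction of good objects is favorable?*

**Our contributions and results.** We assume that honest identities share one taste and vote only for good objects. Each menu shown to an honest user has at most $K$ objects, at most $s$ good ones, and at least one honest vote. We let $M$ bound the total number of sybil identities, including those corrupted between rounds, and write $N=n+M$. We present a family of algorithms, *CoSybil*, with the following results.

- For $n\ge2$, $2\le K\le M$ and $1\le s\le K$, the optimal expected total loss with unrestricted computation is
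$$\min\{nK,\ M\sqrt{sK}\}\cdot N^{\pm o(1)}.$$
It depends neither on the dimension nor on the number of rounds.
- In particular, suppose that each menu has one good object and may be flooded without limit. Then the optimal total loss is $M^{3/2}N^{\pm o(1)}$ whenever $n\ge\sqrt M$.
- The main algorithm is a general reduction. Take any deterministic $K$-class learner that makes at most $B$ mistakes under bandit feedback. Any number of honest users can share it despite $M$ dishonest ones, making $\tilde O((B+M)\sqrt K+K)$ expected mistakes in total. The hidden factor is polylogarithmic in $K$ and the number of rounds.
- For $s=1$ and dimension $D$, a linear-time algorithm has expected total loss at most $4D(K\ln N+2M)$. This is optimal up to $N^{o(1)}$ when $K=M$ and $D\le\min\{n/2,\sqrt M\}$.

The two algorithms that do not depend on the dimension take exponential time. Under a planted clique assumption, no polynomial-time algorithm attains the optimal loss for all parameters. Whether the bound $M\sqrt{sK}$ alone can be attained in polynomial time remains open.

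## 2. Related Work

**Defenses for one user at a time.** DSybil [19] and the influence limiter [17] keep separate trust values for each user. So does the private recommender of Gilbert, Liu and Yu [11]. Their guarantees must be multiplied by the number of users to bound the total loss. Social-network defenses such as SybilLimit [20] instead reduce $M$, and complement this work.

**Collaboration among untrusting users.** Awerbuch, Patt-Shamir, Peleg and Tuttle [3] study peers who search for good objects using a shared billboard, with access restricted in time or space. Awerbuch and Kleinberg [2] study a shared bandit problem with Byzantine users. In both, users benefit by finding objects that others can also use. Our menus need have no object in common, and what users share is evidence about voters who come and go. Kwon et al. [15] consider stochastic contextual bandits with an adversarial minority.

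The closest work is by Christiano [5], who gives collaborative guarantees for prediction with expert advice under full feedback. We use two of his ideas: an expert for each set of users (Section 5.2), and experts that choose which users to serve (Sections 5.1 and 5.3). He leaves bandit feedback open, and expects a regret bound under which each user needs about $K$ rounds before benefiting. His reputation system [6] makes accept-or-reject decisions, and he notes that it does not handle a choice among many providers. Our results concern error-free honest votes rather than general regret. In that setting, the cost per sybil identity is about $\sqrt{sK}$.

**Techniques from learning theory.** Our weight update is a form of the specialist update of Freund et al. [10]. Experts that guess where a simulated learner errs come from Ben-David, Pál and Shalev-Shwartz [4]. Filmus et al. [9] study bandit mistake bounds when feedback is trusted. Online list prediction was studied by Moran et al. [16], and Hanneke et al. [13] use a cascade of shrinking lists for bandit PAC learning. The new ingredient here is a tradeoff between the length of an expert's list and the influence of a false report.

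**Techniques for lower bounds.** We use the graphs of Ruzsa and Szemerédi [18], built from Behrend's sets [14]. Hiding a random induced matching in such a graph is familiar from streaming lower bounds [12]. Awasthi et al. [1] used planted clique to prove hardness for online local learning.

## 3. System Model and Attack Model

**Objects and rounds.** Identities are numbered $1,\dots,N$. In each round, one identity (the *user*) presents an ordered *menu* $U$ of at most $K$ objects, where $K\ge2$. Each object carries positive votes from some identities. The *nominee* of a voter is the first object of $U$ that it voted for. A server recommends one object, and the user reports whether it was good. The number of rounds is unlimited.

A round is *honest* if its user is honest at that time. In an honest round:

1. The report is truthful.
2. Currently honest identities have votes only on good objects of $U$, and there is at least one such vote.
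3. At most $s$ objects of $U$ are good, where $s\le K$.

Other rounds are unconstrained. As in [19], identities with a different taste count as sybil. The *loss* $L$ is the number of honest rounds in which a bad object is recommended.

**Attack model.** At most $n$ identities are honest at the start. Between rounds, the adversary may permanently corrupt honest identities. At most $M$ identities are ever sybil. This is the accounting of Section 5.1 of [19], rather than the per-object accounting used later in that paper.

Subject to these rules, the adversary chooses the users, the menus, the votes and which objects are good. It sees the whole past, but it fixes each round before the server tosses that round's coins. The server knows the numerical parameters but not which identities are honest. We write $L^*(n,M,K,s)$ for the optimal worst-case expected loss.

| Symbol | Meaning |
|---|---|
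| $n$ | maximum # of initially honest identities |
| $M$ | maximum # of identities that are ever sybil |
| $N$ | $n+M$ |
| $K$ | maximum # of objects in a menu |
| $s$ | maximum # of good objects in an honest menu |

Table 1. Key notation.

**Two simple facts.** First, any menu can be trimmed to the nominees of its $M+1$ lowest-numbered voters. An honest vote survives, so we may assume $K\le M+1$. Second, a user can always follow the nominee of some voter who has never misled that user. This *solo algorithm* costs each user at most $M$.

## 4. Sharing Feedback: The Obvious, the Subtle, and the Challenge

This section is informal and takes $s=1$.

**The obvious.** A voter accused by $M+1$ different users must be sybil. Adding this rule to the solo algorithm gives total loss $O(M^2)$.

**The subtle.** A report that an object is bad rules out one of $K$ candidates. A report that an object is good says much more, but an honest user may need $K$ attempts to produce one. A sybil user can claim one immediately. We therefore want an honest success to have a large effect and a false success to have a small one.

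Betting achieves this. Suppose that experts each name one object and stake a $1/K$ fraction of their weight on it. A correct expert gains a constant factor from an unexpected honest success, and loses only a $1/K$ fraction to a lie. But the correct expert may need about $M$ bits to describe, and learning each bit takes about $K$ attempts. The total loss is about $KM$.

**The challenge.** An expert that may name $k$ objects has a shorter description, of about $M/k$ bits. However, its predictions are less surprising, so it must stake a $k/K$ fraction of its weight. The total loss becomes about
$$K\left(\frac Mk+\frac kK\,M\right),$$
which is $O(M\sqrt K)$ at $k=\sqrt K$. It remains to construct such experts, turn their lists into single recommendations, and tolerate honest successes on objects outside their lists. We must also show that no other design does much better.

## 5. CoSybil Recommendation Algorithms

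All three algorithms maintain *experts* with positive weights. In each round some experts are *awake*, and each awake expert offers a *list* of objects from $U$. The *support* $c(o)$ is the fraction of the awake weight whose list contains $o$. If no expert is awake, all supports are zero.

After a report on an object $o$, an algorithm may hold a *wager at rate* $\delta\le1/2$. The *winners* are the awake experts that list $o$ if the report is good, or that omit $o$ if it is bad. The other awake experts are *losers*. Let $\sigma$ be the winners' share of the awake weight. If $\sigma>0$, then
$$\text{winners' weights are multiplied by } 1-\delta+\delta/\sigma,\qquad\text{losers' weights by } 1-\delta. \tag{1}$$
If $\sigma=0$, no weight changes. A wager preserves the total weight, never hurts a winner, and multiplies a loser's weight by at least $e^{-2\delta}$.

### 5.1. Small Dimension and One Good Object

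**Algorithm description.** Each identity is an expert with initial weight 1, and its list is its nominee. It is awake if it has voted on the menu and has never lost a wager on the current user's report. All wagers have rate $\delta=1/K$.

- If no expert is awake, recommend any object.
- If some $o$ has $c(o)>1/2$, recommend it. Hold a wager if the report is bad.
- Otherwise, recommend each $o$ with probability $(c(o)+1/|U|)/2$. Hold a wager if the report is good.

A round takes a number of arithmetic operations linear in the number of objects and votes.

**Guarantees against the worst-case attack.**

**Theorem 1:** Let $s=1$. Suppose that there are $D$ identities, fixed in advance and never corrupted, at least one of which votes in every honest round. Then $E[L]\le4D(K\ln N+2M)$.

*Proof:* Let $v$ be one of these identities. In an honest round in which $v$ votes, its nominee is the unique good object $y$. So $v$ never loses in an honest round, and it is awake in every honest round in which it votes. Consider such a round.

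If the algorithm recommends a bad object with support above $1/2$, then $v$ wins with $\sigma<1/2$. Its log-weight grows by at least $\ln(1+\delta)\ge\delta/2$.

If the algorithm randomizes, let $c=c(y)\in(0,1/2]$. It picks $y$ with probability at least $(c+\delta)/2$, and then the log-weight of $v$ grows by at least
$$\ln\left(1+\frac{\delta}{2c}\right)\ge\frac{\delta}{2c+\delta}\ge\frac{\delta}{2(c+\delta)}.$$
In every case, the expected growth is at least $\delta/4$ times the expected loss of the round.

Each sybil user makes $v$ lose at most once, and the weight of $v$ never exceeds $N$. The total growth in honest rounds is therefore at most $\ln N+2\delta M$. Hence the expected loss in rounds where $v$ votes is at most $4(K\ln N+2M)$. Summing over the $D$ identities proves the theorem. □

### 5.2. Any Dimension: Charging the Honest Identities

**Algorithm description.** This algorithm adapts the subset experts of [5] to bandit feedback and corruption. Suppose that at least a fraction $\rho$ of every honest menu carries honest votes. The value $\rho=1/K$ is always valid, and $\rho$ corresponds to $pf$ in DSybil.

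There is an expert for each sequence of distinct identities, called its *members*. A sequence of length $\ell$ has initial weight $(2N)^{-\ell}$, so the total weight is at most 2. An expert lists the objects that its members voted for. It is awake if the user is a member and its list has at least $\rho|U|$ objects.

Recommend an object of maximum support. If the report is bad, hold a wager at rate $1/2$, and let each loser delete its first member.

**Guarantees against the worst-case attack.**

**Theorem 2:** This deterministic algorithm has $L\le n+3(n+1)\ln(4N)/\rho$. In particular, $L=O(nK\log N)$ for $\rho=1/K$.

*Proof:* Fix any finite run. Consider the expert whose members are the initially honest identities in order of corruption, with the uncorrupted ones last.

If this expert loses, then a member has reported as bad an object that a member voted for. Some member is therefore already corrupted, and hence so is the first one. Thus the expert never deletes an honest identity. It is awake in every honest round, and it loses at most $n$ times.

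In an honest round the average support is at least $\rho$, so the recommended object has support at least $\rho$. If that object is bad and our expert wins, (1) multiplies its weight by at least $1+\rho/2$. Therefore
$$(2N)^{-n}\,2^{-n}\,(1+\rho/2)^{L-n}\le2.$$
The theorem follows from $\ln(1+\rho/2)\ge\rho/3$. □

### 5.3. Any Dimension: Charging the Sybil Identities

This section gives the main algorithm. It does not use votes directly, so we state it in a more general form.

**Targets and finders.** Suppose that each honest round has a *target*: a good object of the menu, determined before that round's coins are tossed. A *finder* is a deterministic procedure with a state. When called on a menu, it guesses an object and updates its state on the premise that the guess missed the target.

The finder has *budget* $B$ if the following holds in every run. Start it from its initial state and call it on honest menus in chronological order, with omissions and repetitions allowed. Then its first $B+1$ guesses do not all miss.

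For example, a deterministic bandit learner for a multiclass concept class with mistake bound $B$ is a finder with budget $B$. Its menus are the label sets, and $s=1$.

**Algorithm description.** Each round either *exploits* or *explores*. A round is *active* if it explores, or if it exploits and receives a bad report. Assume for now that fewer than $T$ rounds are active. Set
$$b=15s\lceil\log_2K\rceil,\qquad\gamma=\lceil\ln(T+1)\rceil,\qquad\tau=b\gamma,\qquad\varepsilon_j=\frac1{b2^j},\qquad\lambda_j=b4^j.$$
Let $J$ be the least positive integer with $\lambda_J\ge K$. Then $J\le\lceil\log_2K\rceil$.

There is a separate pool of experts at each *level* $j=0,\dots,J-1$. An expert is a pair of sequences $x\in\{0,\dots,B\}^T$ and $r\in\{0,1\}^T$, with initial weight
$$(T+1)^{-\sum_t(x_t+r_t)}.$$
The total weight of a level is at most $(1+1/T)^{2T}\le e^2$. Each expert has its own copy of the finder. It also keeps a *credit* for every user, initially $\tau$.

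Suppose that $t-1$ active rounds have passed and user $i$ presents $U$. An expert at level $j$ acts as follows.

1. If $r_t=1$, it resets the credit of $i$ to $\tau$.
2. It calls its finder on $U$ exactly $x_t2^j$ times and discards the guesses.
3. It makes $2^j$ further calls on a temporary copy of the finder. These guesses form its list.
4. It is awake if the credit of $i$ is positive.

Let $c_j$ be the support at level $j$. Define
$$\Lambda_j=\{o\in U:\ c_j(o)>\varepsilon_j\}\quad(0\le j<J),\qquad\Lambda_J=U.$$
Since $\sum_oc_j(o)\le2^j$, we have $|\Lambda_j|\le\lambda_j$ for every $j$. The round then proceeds as in Figure 1.

> **If $\Lambda_0\ne\emptyset$, exploit.** Recommend any object of $\Lambda_0$.
> - If the report is good, undo the experts' state changes from this round.
> - If it is bad, hold a wager at level 0 at rate $1/2$. Each loser sets the credit of $i$ to zero.
>
> **If $\Lambda_0=\emptyset$, explore.** Choose $j\in\{0,\dots,J-1\}$ uniformly. *Probe* (recommend) one object of $\Lambda_{j+1}\setminus\Lambda_j$, choosing each with probability $1/\lambda_{j+1}$. With the remaining probability, recommend any object and ignore the report.
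> - If a probed object is reported good, hold a wager at level $j$ at rate $\varepsilon_j$. Every awake expert of that level lowers the credit of $i$ by one.

Figure 1. The main algorithm, executed in each round.

**Algorithm intuition.** When the algorithm explores, the target lies in $\Lambda_J$ but not in $\Lambda_0$. It therefore drops out between two consecutive levels, and probing it there rewards a correct expert with a constant factor.

Credits limit how often a sybil user can hurt that expert. Honest users also hurt it when they find good objects other than the target, and their credits must be renewed. The factor $s$ in $b$ makes both of these costs affordable.

**Guarantees against the worst-case attack.**

**Theorem 3:** Suppose that honest reports are truthful, honest menus have at most $s$ good objects, the finder has budget $B$, and fewer than $T$ rounds are active. Then the expected number of honest active rounds, and hence $E[L]$, is
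$$O\Big(\big(K+(B+M)\sqrt{sK}\,\log(T+1)\big)\log^2K\Big).$$

*Proof:* We count the following events in honest rounds:

- $R$ exploring rounds;
- $F$ exploiting rounds with a bad report;
- $S_j$ probes at level $j$ that find a good object;
- $G_j$ probes at level $j$ that find the target.

We must bound $E[R+F]$.

*Step 1: a correct expert at each level.* Fix a run and a level $j$. We select an expert by going through the active rounds in order. If the $t$-th active round is not honest, take $x_t=r_t=0$. If it is honest, take $r_t=1$ exactly when the user's credit is zero. Also let $\mu$ be the number of misses before the first hit when the expert's finder is called repeatedly on this menu, and take $x_t=\lfloor\mu/2^j\rfloor$.

All calls that this expert retains are misses on honest menus, in chronological order. The budget therefore ensures that $\mu$ is finite and that $\sum_tx_t\le B/2^j$. In every honest active round, the expert is awake and its list contains the target. At level 0 the list is exactly the target, so the expert never loses in an honest exploiting round.

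While a user is honest, its credit thus falls only through the probes counted by $S_j$. Each reset follows $\tau$ such probes by that user, so $\sum_tr_t\le S_j/\tau$. The expert's initial log-weight is at least
$$-\gamma\,(B/2^j+S_j/\tau).$$

*Step 2: its changes in weight.* There are three kinds of wagers to consider.

- A probe counted by $G_j$ finds a target outside $\Lambda_j$. The expert wins with $0<\sigma\le\varepsilon_j$, and its weight is multiplied by at least $2-\varepsilon_j\ge3/2$.
- The expert takes part in at most $S_j+\tau M$ other wagers at rate $\varepsilon_j$, because it never resets the credit of a sybil user. Each lowers its log-weight by at most $2\varepsilon_j$.
- At level 0, each round counted by $F$ has $\sigma<1-1/b$ and multiplies its weight by at least $1+1/(2b)$. Each sybil user makes it lose at most one wager at rate $1/2$, after which that user's credit stays zero.

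The final weight is at most $e^2$. We have $\ln(3/2)\ge2/5$ and $\ln(1+1/(2b))\ge2/(5b)$. Writing $\mathbf 1_{j=0}$ for the indicator of $j=0$, we get
$$\frac25\Big(G_j+\mathbf 1_{j=0}\frac Fb\Big)\le2+\gamma\Big(\frac B{2^j}+\frac{S_j}\tau\Big)+2\varepsilon_j(S_j+\tau M)+\mathbf 1_{j=0}\,M\ln2.$$
Substituting $\tau$ and $\varepsilon_j$ gives
$$\frac25\Big(G_j+\mathbf 1_{j=0}\frac Fb\Big)\le2+\frac{\gamma(B+3M)}{2^j}+\frac{3S_j}b. \tag{2}$$
This inequality holds in every run and no longer mentions the selected expert.

*Step 3: expectations.* In an honest exploring round, define the *gap* as the least $j\ge0$ such that $\Lambda_{j+1}$ contains the target. The target then lies in $\Lambda_{j+1}\setminus\Lambda_j$. The gap is determined before the round's coins are tossed. Let $R_j$ count the honest exploring rounds with gap $j$, so that $R=\sum_jR_j$.

Each object of $\Lambda_{j+1}\setminus\Lambda_j$ is probed at level $j$ with probability $1/(J\lambda_{j+1})$, and at most $s$ objects are good. Hence
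$$E[G_j]\ge\frac{E[R_j]}{J\lambda_{j+1}},\qquad E[S_j]\le\frac{s\,E[R]}{J\lambda_{j+1}}. \tag{3}$$
Let $Z_j=J\lambda_{j+1}\big(2+\gamma(B+3M)/2^j\big)$ and $Z=\sum_jZ_j$. By (2) and (3),
$$\tfrac25E[R_j]\le Z_j+\tfrac{3s}b\,E[R].$$
Sum over $j$. Since $3sJ/b\le1/5$ and $R<T$ is bounded, we obtain $E[R]\le5Z$.

For $F$, apply (2) and (3) with $j=0$, where $\lambda_1=4b$:
$$E[F]\le\tfrac52b\big(2+\gamma(B+3M)\big)+\tfrac{15}2E[S_0]\le\tfrac58Z+\tfrac18E[R]\le\tfrac54Z.$$

Finally, summing the geometric series gives $Z=O\big(J(\lambda_J+b2^J\gamma(B+M))\big)$. The choice of $J$ implies $\lambda_J\le4\max\{b,K\}=O(K\log K)$. It also implies $b2^J=\sqrt{b\lambda_J}=O(\sqrt{sK}\log K)$. These estimates give the stated bound. □

We now return to votes and remove the limit on the number of rounds.

**Corollary 4:** In the model of Section 3, there is an algorithm with $E[L]=O(M\sqrt{sK}\log^3N)$.

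*Proof:* Trim the menus so that $K\le M+1$. Let the target of an honest round be the nominee of its lowest-numbered currently honest voter $v^*$.

The finder keeps a blacklist. It takes the lowest-numbered voter $v$ on the menu who is not blacklisted, guesses the nominee of $v$, and blacklists $v$. If there is no such voter, it guesses arbitrarily.

Suppose that all its guesses so far have missed and that all blacklisted identities are sybil. Then $v^*$ is not blacklisted, so $v\le v^*$. Another miss implies $v<v^*$, so $v$ is sybil too. By induction, each miss blacklists a new sybil identity, and the budget is $M$.

Once a user has caused $N$ active rounds, serve that user with the solo algorithm from then on. We may then take $T=N^2+1$. A user who switches while honest later loses at most $M\le N$, which we charge to that user's $N$ honest active rounds. Thus $L\le2(R+F)$, and Theorem 3 applies. □

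## 6. A Deeper Look

**CoSybil is nearly optimal.** The following lower bound holds for all randomized algorithms, regardless of running time. The appendix gives the proof.

**Theorem 5:** There is an absolute constant $C$ such that, for all $n\ge2$, $2\le K\le M$ and $1\le s\le K$,
$$L^*(n,M,K,s)\ge e^{-C\sqrt{\ln K}}\cdot\min\{nK,\ M\sqrt{sK}\}.$$
For $s=1$, the adversary fixes the honest identities in advance and corrupts no one.

Choosing the better of Theorem 2 and Corollary 4 gives the main result.

**Corollary 6:** In the range of Theorem 5,
$$e^{-C\sqrt{\ln K}}\ \le\ \frac{L^*(n,M,K,s)}{\min\{nK,\ M\sqrt{sK}\}}\ \le\ O(\log^3N).$$

In the construction for Theorem 5, half of the honest identities are voters. Applying it with $2D$ honest identities and $s=1$ shows that Theorem 1 is optimal up to $N^{o(1)}$ when $K=M$ and $D\le\min\{n/2,\sqrt M\}$.

**Lifespan and population.** Yu et al. observe that replicating the honest voters improves a single user's loss only by an additive logarithmic term. With shared feedback, population has a threshold effect. Ignoring $N^{o(1)}$ factors, the worst-case loss per honest identity stays at $K$ until $n$ reaches $M\sqrt{s/K}$, and then falls in proportion to $1/n$. For fully flooded menus with one good object, the threshold is $\sqrt M$. No voter needs a long lifespan for this to hold.

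**The cost of dropping the dimension.** We use the following bipartite planted clique assumption (see [8]). No randomized polynomial-time algorithm distinguishes with constant advantage between a uniformly random $m\times m$ binary matrix and one in which a random $\kappa\times\kappa$ submatrix has been set to ones, where $\kappa=\lfloor m^{1/3}\rfloor$.

**Theorem 7:** Let $K=2$, $s=1$, $N=2m$, $n=2\kappa$ and $\ell=\lfloor\kappa/\ln^2m\rfloor$. Under this assumption, no polynomial-time algorithm guarantees $E[L]\le\kappa\ell/10$ for all large $m$.

Here $\kappa\ell=\Theta(n^2/\log^2N)$, whereas Theorem 2 gives $O(n\log N)$.

*Proof:* Treat the rows of the matrix as users and the columns as voters. Split the columns into $\ell$ nearly equal blocks. For each row and block, present two new objects and let a private fair coin decide which is good. A column of the block votes for the good object if its entry in that row is 1, and for the bad object otherwise. Every user reports according to the coin.

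For a uniformly random matrix, the votes are independent of the coins. Each user's number of bad recommendations is then binomial with parameters $\ell$ and $1/2$. With probability $1-o(1)$, it exceeds $\ell/3$ for every user.

For a planted matrix, every block contains a planted column with probability $1-o(1)$. In that case the planted rows and columns form a valid set of honest identities. If $E[L]\le\kappa\ell/10$, Markov's inequality shows that with probability at least $0.7$ some user receives at most $\ell/3$ bad recommendations. This distinguishes the two distributions. □

## 7. Conclusion

We determined, up to a subpolynomial factor, the total loss that a sybil attack can inflict on users with a common taste who share their feedback. The answer, $\min\{nK,\ M\sqrt{sK}\}$, requires neither heavy voters nor a large fraction of good objects.

The guarantees concern the sum of the losses, so an individual user may bear more than an equal share. They also require error-free honest votes and reports. Tolerating noise, and attaining $M\sqrt{sK}$ in polynomial time, are left open.

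## References

[1] P. Awasthi, M. Charikar, K. A. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

[2] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *COLT*, 2005.

[3] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *ACM EC*, 2004.

[4] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[5] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[6] P. Christiano. Provably manipulation-resistant reputation systems. In *COLT*, 2016.

[7] J. Douceur. The Sybil attack. In *IPTPS*, 2002.

[8] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64(2), 2017.

[9] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

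[10] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *ACM STOC*, 1997.

[11] S. Gilbert, X. Liu, and H. Yu. On differentially private online collaborative recommendation systems. arXiv:1510.08546, 2015.

[12] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *ACM-SIAM SODA*, 2012.

[13] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. PAC learning with bandit feedback: Sharp sample complexity in the realizable setting. arXiv:2605.25678, 2026.

[14] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.*, 32(12), 1946.

[15] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor. Coordinated attacks against contextual bandits: Fundamental limits and defense mechanisms. arXiv:2201.12700, 2022.

[16] S. Moran, O. Sharon, I. Tsubari, and S. Yosebashvili. List online classification. In *COLT*, 2023.

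[17] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *ACM RecSys*, 2007.

[18] I. Z. Ruzsa and E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai*, 18, 1978.

[19] H. Yu, C. Shi, M. Kaminsky, P. B. Gibbons, and F. Xiao. DSybil: Optimal sybil-resistance for recommendation systems. In *IEEE S&P*, 2009.

[20] H. Yu, P. B. Gibbons, M. Kaminsky, and F. Xiao. SybilLimit: A near-optimal social network defense against sybil attacks. In *IEEE S&P*, 2008.

## Appendix

Lemma 8 constructs the basic attack, and Theorem 5 follows by running independent copies of it.

We use Behrend's theorem [14] in the following form. There is an absolute constant $C_0>0$ such that, for every $w\ge1$, there are an integer $q\le w\,e^{C_0\sqrt{\ln(2w)}}$ and a set $A\subseteq\mathbb Z_q$ of size $w$ satisfying
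$$a,a',a''\in A\ \text{ and }\ a+a'=2a''\quad\Longrightarrow\quad a=a'=a''. \tag{4}$$
The modular form follows by placing a progression-free set of integers in $[0,q/2)$.

**Lemma 8:** Let $s,u,k$ be positive integers, let $w=su$, and suppose that $K_0=wk\ge32s$. Take $q$ and $A$ as above. There is an attack that forces $E[L]\ge wK_0/256$ against every algorithm. It uses $q(u+k)$ identities, of which $2w$ are initially honest. Its menus have at most $K_0$ objects, and its honest menus have at most $s$ good ones. For $s=1$ it corrupts no one.

*Proof:*

**Construction of the menus and reports.** There are $q$ *blocks* of $k$ voters and $q$ *groups* of $u$ users, both indexed by $\mathbb Z_q$. A user in group $x$ starts with one private object for each voter in the blocks $x+A$. That object carries only that voter's vote.

Independently for each group $x$, distribute the $w$ blocks in $x+A$ uniformly at random among its $u$ users, so that each user *owns* $s$ of them. In each owned block, *mark* one uniformly random voter for the owner. A user reports good exactly on the objects of its $s$ marked voters.

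The users take turns, and a consumed object is removed from its user's menu. A user leaves after $h=\lceil s/2\rceil$ good reports. The run therefore ends with the $H$-th good report, where $H=quh$.

**Construction of the honest set.** Choose $z\in\mathbb Z_q$ uniformly, independently of everything else. For each $a\in A$, two identities are honest: the user of group $z+a$ who owns block $z+2a$, and the voter marked for that user in that block. All other identities are sybil. If an honest user consumes its honest voter's object and does not leave, it is corrupted before its next round. For $s=1$ this never happens.

In an honest user's menu, the good objects are those of its marked voters. Reports in honest rounds are thus truthful, at most $s$ objects are good, and an honest vote is present.

It remains to check that no other honest voter appears in that menu. A user of group $z+a$ sees the blocks $z+a+a'$ with $a'\in A$, and the honest voters lie in the blocks $z+2a''$ with $a''\in A$. By (4), these coincide only when $a=a'=a''$. So the attack is valid.

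**Reduction to the number of bad reports.** The interaction with the server does not depend on $z$. Consider a bad report by a user in group $x$. At that moment, at least $s-h+1\ge s/2$ of its marked voters' objects are unconsumed. Each of these voters lies in a different block $x+a$, and for $z=x-a$ the round is honest. If $X$ is the total number of bad reports, it follows that
$$E[L]\ge\frac s{2q}\,E[X]. \tag{5}$$

**Counting short runs.** Fix the server's coins, and let $Q=HK_0/(16s)\ge2H$. A run that ends within $Q$ rounds is determined by the positions of its $H$ good reports. There are at most $(eQ/H)^H$ such runs. Each specifies $H$ distinct user–voter pairs, $uh$ per group, all of which must be marked.

Within a group, two distinct pairs from the same block cannot both be marked. So suppose that the blocks are distinct, and reveal their owners one at a time. After $i$ blocks, the next has the specified owner with probability at most $s/(w-i)$. Its marked voter is the specified one with probability $1/k$. Since
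$$w(w-1)\cdots(w-uh+1)\ge(w!)^{uh/w}\ge(w/e)^{uh},$$
all pairs of the group are marked with probability at most $(es/K_0)^{uh}$. The groups are independent, so
$$\Pr[\text{the run ends within } Q\text{ rounds}]\le\left(\frac{eQ}H\cdot\frac{es}{K_0}\right)^H=\left(\frac{e^2}{16}\right)^H<\frac12.$$
In every longer run, $X>Q-H\ge Q/2$. Hence $E[X]\ge Q/4\ge quK_0/128$, and (5) gives $E[L]\ge wK_0/256$. □

**Proof for Theorem 5:** Let $\varphi=e^{C_0\sqrt{\ln(2K)}}$ and $K'=K/(2\varphi)$.

If $K'<128$, then $K$ is bounded by an absolute constant. Show an honest user two objects with one voter each. A fair coin selects the honest voter, whose object is the good one. The expected loss is $1/2$, and $\min\{\lfloor n/2\rfloor,M\}$ independent copies prove the theorem for a sufficiently large $C$.

Otherwise, apply Lemma 8 with $s'$ in place of $s$, where
$$s'=\min\Big\{s,\ \Big\lfloor\frac n2\Big\rfloor,\ \Big\lfloor\frac{K'}{128}\Big\rfloor\Big\},\qquad u=\min\Big\{\Big\lfloor\sqrt{K'/s'}\Big\rfloor,\ \Big\lfloor\frac n{2s'}\Big\rfloor\Big\},\qquad k=\Big\lfloor\frac{K'}{s'u}\Big\rfloor.$$
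Then $1\le u\le k$ and $w=s'u\le n/2$. Also $K_0=wk$ lies in $[K'/2,K']$, so $K_0\ge64s'$. One copy of the attack uses at most $q(u+k)\le2\varphi wk\le K$ identities.

Run $g=\min\{\lfloor n/(2w)\rfloor,\lfloor M/K\rfloor\}\ge1$ independent copies one after another, on disjoint identities. This respects both $n$ and $M$. Lemma 8 applies to each copy conditionally on the earlier ones, so
$$E[L]\ge\frac{gwK'}{512}=\Omega\Big(\frac{\min\{nK,\ wM\}}\varphi\Big).$$

If $s'=\lfloor n/2\rfloor$ or $u=\lfloor n/(2s')\rfloor$, then $w=\Omega(n)$, and so $wM=\Omega(nK)$. In the remaining case, $s\le K$ gives $s'=\Omega(s/\varphi)$, and so $w=\Omega(\sqrt{s'K'})=\Omega(\sqrt{sK}/\varphi)$. In both cases,
$$E[L]=\Omega\Big(\frac{\min\{nK,\ M\sqrt{sK}\}}{\varphi^2}\Big),$$
which is the claimed bound. □
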